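# A Short Proof of the Privacy-Utility Tradeoff under General Distortion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalantari, Kosut and Sankar determined the least mutual information that a released dataset must asymptotically leak about its private features under two kinds of utility constraint: (i) a bound on the expected cost of the distortion, and (ii) a bound on its complementary CDF. Both formulas are derived here from one observation: the leakage is governed by the average of the single letter leakage function at the realized distortion. The converse rescales the joint type of the data and the release into a feasible single letter mechanism. The achievability proof runs a memoryless mechanism until a random distortion budget is spent. Neither part uses a continuity estimate or an approximation by step functions. For finitely many tail constraints, the remainder is shown to be $O(1/\sqrt n)$, which is the best possible order.

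**Index Terms:** Privacy-utility tradeoff, mutual information, excess distortion, method of types.

## I. Introduction

Consider a dataset of $n$ independent rows $(X_i,Y_i)$ with common law $P$, in which $X_i$ is public and $Y_i$ is private. A randomized mechanism reads the dataset and releases a sequence $\hat X^n$. Its loss of privacy is the leakage $\frac1nI(Y^n;\hat X^n)$. Its loss of utility is the random variable

$$\Delta\triangleq\frac1n\sum_{i=1}^n d(X_i,\hat X_i).$$

Kalantari, Kosut and Sankar [1] minimized the leakage under each of the following requirements.

- For a non-decreasing cost function $f$,
$$\mathbb E[f(\Delta)]\le t.\tag{1}$$
- For a non-increasing function $g$,
$$\mathbb P[\Delta>D]\le g(D)\quad\text{for all }D.\tag{2}$$

Their main results [1, Theorems 2 and 4] express the two limiting minima through a single letter function $L$. The first is a lower convex envelope, and the second is a Lebesgue–Stieltjes integral. This paper gives a simpler proof of both.

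### A. Contributions

- We show that every mechanism leaks at least $\mathbb E[L(\Delta)]-O(1/\sqrt n)$, with an explicit remainder that does not depend on the mechanism.
- For every random budget $Z$, we construct mechanisms with $\Delta\le Z$ almost surely and leakage at most $\mathbb E[L(Z)]+o(1)$.
- We deduce the formula for (1) from a supporting line, and the formula for (2) from stochastic dominance.

These arguments use neither the convexity nor the continuity of $L$. They also remove the hypothesis $g>0$ of [1, Theorem 4] and sharpen the remainder in [1, Lemma 1].

### B. Related Work

The tradeoff under an expected distortion constraint was studied in [2], [3]. A single tail constraint was treated in [4] for $X=Y$ and in [5] for privacy. Nonlinear functions of the average distortion appear in source coding in [6].

The only earlier proof of the general formulas that we know of is the one in [1], which first treats finitely many tail constraints. Its converse conditions on the interval containing $\Delta$ and bounds the resulting change in each row's law by relative entropy and Pinsker's inequality. It then absorbs that change through a perturbation lemma and moduli of continuity. This is a change of measure argument of the kind developed in [7]. Its achievability part adjusts each threshold and each mixing weight to leave room for Hoeffding's inequality. Two separate approximation arguments then give general $f$ and $g$. None of these estimates or approximations is needed below.

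We keep two ideas from [1]: conditioning on an auxiliary variable at the price of its entropy, and drawing the target distortion at random [1, Remark 7]. Conditioning on a type is standard [8], and [4, Remark 3] sketches such an argument for almost lossless reproduction with $X=Y$.

Arguments by types usually need the single letter function to be continuous in the source law; see [9, Lemma 7.2] for the rate-distortion function. Our Lemma 3 replaces this with one application of concavity. Its use of a mixture to compare conditional entropies is in the spirit of Alicki and Fannes [10]. Finally, correcting a reproduction so that it meets a hard distortion constraint is a familiar device in source coding; see for example [11].

Section II sets up the problem, Section III states the results, and Section IV gives two examples. The proofs are in Section V.

### C. Notation

A subscript $Q$, as in $H_Q$ or $\mathbb E_Q$, names the underlying law. The entropy $H(Y)$ is always computed under $P$. We write $h^{**}$ for the greatest convex function lying below $h$ on the domain of $h$.

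## II. Problem Definition and Preliminaries

The alphabets $\mathcal X,\mathcal Y,\hat{\mathcal X}$ are finite, and letters of $\mathcal X$ with probability zero are discarded. The distortion measure $d$ takes values in $[D_{\min},D_{\max}]$. By subtracting a constant, we take $D_{\min}=0$.

**Definition 1 (Minimal Leakage).** Let $L^{(G)}(n,t,f)$ and $L^{(G)}(n,g)$ be the minima of $\frac1nI(Y^n;\hat X^n)$ over all mechanisms $P_{\hat X^n|X^n,Y^n}$ satisfying (1) and (2), respectively.

**Definition 2 (Single Letter Leakage).** For $(X,Y)\sim P$ and $0\le D\le D_{\max}$, let

$$L(D)\triangleq\min_{P_{\hat X|X,Y}:\ \mathbb E[d(X,\hat X)]\le D}I(Y;\hat X).$$

As in [1], the function $L$ is taken to be finite, so that these minimizations are feasible. Feasibility for all $D>0$ means that $\mathbb E[\min_{\hat x}d(X,\hat x)]=0$. Equivalently, there is a map $r:\mathcal X\to\hat{\mathcal X}$ with

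$$d(x,r(x))=0\quad\text{for all }x.\tag{3}$$

Finiteness is an explicit hypothesis of [1, Theorem 4]. It is implicit in the rest of [1], where $L$ is treated as a continuous function on $(D_{\min},D_{\max}]$. Example 2 shows that the cost formula is false without it.

The function $L$ is non-increasing, $0\le L\le H(Y)$, and $L(D_{\max})=0$.

**Definition 3 (Generalized Inverses).** For $t>f(0)$, let

$$f_l^{-1}(t)\triangleq\sup\{D:f(D)<t\},\qquad f_u^{-1}(t)\triangleq\sup\{D:f(D)\le t\},$$

where $D$ ranges over $[0,D_{\max}]$.

## III. Main Results

### A. Distortion Cost Constraint

**Theorem 1** ([1, Theorem 2]). *Let $f:[0,D_{\max}]\to[0,\infty)$ be non-decreasing and left-continuous, and let $f^{-1}$ denote either $f_l^{-1}$ or $f_u^{-1}$. For every $t>f(0)$,*

$$\lim_{n\to\infty}L^{(G)}(n,t,f)=(L\circ f^{-1})^{**}(t).$$

*Proof sketch:* By the two lemmas below, the limit is the infimum of $\mathbb E[L(Z)]$ subject to $\mathbb E[f(Z)]\le t$, and this infimum is the envelope. The full proof is in Section V-C.

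**Remark 1.** The left side does not involve the choice of inverse. The equality of the two envelopes [1, Remark 3] is therefore a consequence of the theorem.

### B. Complementary CDF Bound

For a non-increasing right-continuous $g$, let $\mu_g$ be the measure on $[0,D_{\max}]$ with $\mu_g([0,D])=1-g(D)$. This is the positive measure denoted by $d(g(D))$ in [1].

**Theorem 2** ([1, Theorem 4] when $g>0$). *For every non-increasing right-continuous $g:[0,D_{\max}]\to[0,1]$,*

$$\lim_{n\to\infty}L^{(G)}(n,g)=\int_{[0,D_{\max}]}L\,d\mu_g.$$

*Proof sketch:* Since $L$ is non-increasing, the best budget is the stochastically largest one that (2) allows. The full proof is in Section V-D.

### C. Auxiliary Results

The two lemmas behind these theorems do not involve $f$ or $g$.

**Lemma 1 (Converse).** *For every $n$ and every mechanism,*

$$\frac1nI(Y^n;\hat X^n)\ge\mathbb E[L(\Delta)]-\beta_n,$$

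*where*

$$\beta_n\triangleq\sum_{(x,y):P(x,y)>0}\frac{H(Y)}{\sqrt{nP(x,y)}}+|\mathcal X||\mathcal Y||\hat{\mathcal X}|\,\frac{\log(n+1)}n .$$

**Lemma 2 (Achievability).** *Let $Z$ be a random variable in $[0,D_{\max}]$, independent of the data. For every $n$ there is a mechanism, using $Z$ as internal randomness, such that $\Delta\le Z$ almost surely and*

$$\frac1nI(Y^n;\hat X^n)\le\mathbb E[L(Z)]+\mathbb E[\gamma_n(Z)].$$

*Here $\gamma_n(0)\triangleq0$ and, for $D>0$,*

$$\gamma_n(D)\triangleq\frac{\log(n+1)}n+\min\Big\{1,\ \frac1n+\frac{2D_{\max}}{D\sqrt n}\Big\}\log|\hat{\mathcal X}|.$$

*In particular, $\mathbb E[\gamma_n(Z)]\to0$ by bounded convergence.*

For completeness, we also record the results of [1] on stationary memoryless mechanisms, which apply one single letter channel to every row. They follow from the law of large numbers, as in [1], and are not used in the proofs of Theorems 1 and 2.

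**Proposition 1** ([1, Theorems 1 and 3]). *Under (1), with $f$ and $t$ as in Theorem 1, put $a=f_l^{-1}(t)$ and $b=f_u^{-1}(t)$. Under (2), with $g$ as in Theorem 2 and $g>0$, put $a=b=\inf\{D:g(D)<1\}$, where $\inf\emptyset=D_{\max}$. As $n\to\infty$, every limit point of the minimal stationary memoryless leakage lies in $[L(b),L(a)]$.*

## IV. Illustration of Results

**Example 1 (Finitely many tail constraints).** Let $0\le D_1<\dots<D_k\le D_{\max}$ and $1=\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_k\ge0$. The constraints $\mathbb P[\Delta>D_i]\le\epsilon_i$ amount to (2) for a step function $g$. The budget $Z$ in Section V-D then takes finitely many values, so the bounds (8) proved there give

$$L^{(G)}(n,g)=\sum_{i=1}^k(\epsilon_{i-1}-\epsilon_i)L(D_i)+O(1/\sqrt n).$$

In [1, Lemma 1], the remainder is bounded above by $O(\sqrt{(\log n)/n})$ and below through an unspecified modulus of continuity.

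The order $1/\sqrt n$ cannot be improved in general. Take $X=Y$ to be a biased, non-constant bit, with Hamming distortion and $g\equiv\epsilon\in(0,1)$. By [4, Theorem 4], the minimal leakage is then $(1-\epsilon)H(X)-c/\sqrt n+O((\log n)/n)$ for some $c>0$.

**Example 2 (Finiteness of $L$ is needed).** Let $X=Y$ be a fair bit, and let $d(x,\hat x)=x+\mathbf 1(x\ne\hat x)$ on $\{0,1\}^2$. Then (3) fails, and $L(1/2)=\log2$. For $f(D)=\mathbf 1(D>1/2)$ and $t=1/4$, the envelope in Theorem 1 equals $\frac34\log2$. However, $\Delta\ge\frac1n\sum_iX_i$, and this average exceeds $1/2$ with probability tending to $1/2$. Hence no mechanism is feasible for large $n$.

## V. Proofs

We begin with a single letter inequality for joint laws whose source marginal need not be $P$.

**Lemma 3.** *Let $Q$ be a law on $\mathcal X\times\mathcal Y\times\hat{\mathcal X}$, and let $\rho\ge1$ satisfy $Q(x,y)\le\rho P(x,y)$ for all $x,y$. Put $D=\mathbb E_Q[d(X,\hat X)]$. Then*

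$$H_Q(Y|\hat X)\le\rho\,\big(H(Y)-L(D)\big).$$

*Proof:* Scale $Q$ down by $\rho$, and reproduce the missing source mass without distortion:

$$Q'(x,y,\hat x)\triangleq\frac{Q(x,y,\hat x)}\rho+\Big(P(x,y)-\frac{Q(x,y)}\rho\Big)\mathbf 1\big(\hat x=r(x)\big).$$

The law $Q'$ has source marginal $P$ and expected distortion $D/\rho\le D$. By the definition of $L$,

$$H_{Q'}(Y|\hat X)\le H(Y)-L(D).$$

Moreover, $Q'$ is a mixture in which $Q$ has weight $1/\rho$. Conditional entropy is non-negative and concave in the joint law, so $H_{Q'}(Y|\hat X)\ge H_Q(Y|\hat X)/\rho$. ∎

### A. Proof of Lemma 1

Let $T$ be the joint type, that is, the empirical distribution of the $n$ triples $(X_i,Y_i,\hat X_i)$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Given $T$, the triple $(X_J,Y_J,\hat X_J)$ has law $T$, and its expected distortion is exactly $\Delta$. Almost surely, Lemma 3 applies to this law with

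$$\rho\triangleq\max_{(x,y):P(x,y)>0}\frac{T(x,y)}{P(x,y)}\ge1 .$$

Therefore

$$\begin{aligned}
H(Y^n|\hat X^n)&\le H(T)+\sum_{j=1}^nH(Y_j|\hat X_j,T)\\
&\le H(T)+nH(Y_J|\hat X_J,T)\\
&\le H(T)+n\,\mathbb E\big[\rho\,(H(Y)-L(\Delta))\big]\\
&\le H(T)+nH(Y)\,\mathbb E[\rho]-n\,\mathbb E[L(\Delta)].
\end{aligned}$$

The first two steps use the chain rule and the fact that conditioning reduces entropy. The third is Lemma 3, and the last uses $\rho\ge1$ and $L\ge0$. Subtracting from $H(Y^n)=nH(Y)$ gives

$$\frac1nI(Y^n;\hat X^n)\ge\mathbb E[L(\Delta)]-H(Y)\,\mathbb E[\rho-1]-\frac{H(T)}n.\tag{4}$$

Each entry of $T$ takes at most $n+1$ values, so $H(T)\le|\mathcal X||\mathcal Y||\hat{\mathcal X}|\log(n+1)$. Whatever the mechanism, $nT(x,y)$ is binomial with parameters $n$ and $P(x,y)$. Thus $T(x,y)/P(x,y)$ has mean $1$ and variance at most $1/(nP(x,y))$. Summing over the support of $P$,

$$\mathbb E[\rho-1]\le\sum_{x,y}\mathbb E\left|\frac{T(x,y)}{P(x,y)}-1\right|\le\sum_{x,y}\frac1{\sqrt{nP(x,y)}}.$$

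Substituting these two bounds in (4) proves the lemma. ∎

### B. Proof of Lemma 2

**A fixed budget $D$:** Pass the rows independently through a channel attaining $L(D)$, and call the output $\tilde X^n$. Put $S_j=\sum_{i\le j}d(X_i,\tilde X_i)$, and release

$$\hat X_j=\begin{cases}\tilde X_j,&S_j\le nD,\\ r(X_j),&S_j>nD.\end{cases}$$

Since $S_j$ is non-decreasing, the second case occurs exactly in the last $K$ rows, for some random $K\in\{0,\dots,n\}$. Hence $n\Delta=S_{n-K}\le nD$. Given $\tilde X^n$ and $K$, the release has at most $|\hat{\mathcal X}|^K$ possible values. Therefore

$$\begin{aligned}I(Y^n;\hat X^n)&\le I(Y^n;\tilde X^n)+H(\hat X^n|\tilde X^n)\\&\le nL(D)+H(K)+\mathbb E[K]\log|\hat{\mathcal X}|.\end{aligned}\tag{5}$$

If $D=0$, then $K=0$ almost surely. If $D>0$, put $c=\sqrt n\,D_{\max}/D$. For $1\le m<n$, the event $K>m$ is the event $S_{n-m}>nD$. This sum has mean at most $nD-mD$ and variance at most $nD_{\max}^2$. Chebyshev's inequality gives $\mathbb P[K>m]\le c^2/m^2$, so

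$$\mathbb E[K]=\sum_{m=0}^{n-1}\mathbb P[K>m]\le1+\int_0^\infty\min\{1,c^2/u^2\}\,du=1+2c.\tag{6}$$

Also $K\le n$ and $H(K)\le\log(n+1)$. By (5) and (6), the leakage is at most $L(D)+\gamma_n(D)$.

**A random budget $Z$:** Let $W_D$ be an $n$-letter mechanism of least leakage among those with $\Delta\le D$ almost surely. We have just shown that its leakage is at most $L(D)+\gamma_n(D)$. Because $\Delta$ has finitely many possible values, we can choose $W_D$ to be constant on each of finitely many intervals partitioning $[0,D_{\max}]$.

Now draw $Z$ and apply $W_Z$. This finite mixture has $\Delta\le Z$. By convexity of mutual information in the channel, its leakage is at most $\mathbb E[L(Z)+\gamma_n(Z)]$. ∎

### C. Proof of Theorem 1

Write $h=L\circ f^{-1}$ on $(f(0),\infty)$.

**Achievability:** For $s>f(0)$, let

$$V(s)\triangleq\inf\{\mathbb E[L(Z)]:\mathbb E[f(Z)]\le s\},$$

where $Z$ ranges over random variables in $[0,D_{\max}]$. Since $\Delta\le Z$ implies $f(\Delta)\le f(Z)$, Lemma 2 gives $\limsup_nL^{(G)}(n,t,f)\le V(t)$.

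Mixing the laws of two budgets shows that $V$ is convex. The constant budget $Z=f^{-1}(s)$ satisfies $f(Z)\le s$ by left-continuity, so $V\le h$. Hence $V(t)\le h^{**}(t)$.

**Converse:** The convex function $h^{**}$ takes values in $[0,H(Y)]$ on an open half-line, so it has a supporting line at $t$. The slope of this line cannot be positive, since $h^{**}$ is bounded above. Call the slope $-\lambda$.

Fix $D\in[0,D_{\max}]$. For every $s>f(D)$ we have $f^{-1}(s)\ge D$, and therefore

$$L(D)\ge h(s)\ge h^{**}(s)\ge h^{**}(t)+\lambda(t-s).$$

Letting $s\downarrow f(D)$ gives

$$L(D)\ge h^{**}(t)+\lambda\big(t-f(D)\big).\tag{7}$$

Put $D=\Delta$ in (7) and take expectations. Every mechanism satisfying (1) then has $\mathbb E[L(\Delta)]\ge h^{**}(t)$. By Lemma 1, $L^{(G)}(n,t,f)\ge h^{**}(t)-\beta_n$, and $\beta_n\to0$. ∎

### D. Proof of Theorem 2

Let the law of $Z$ be $\mu_g$ plus an atom of mass $g(D_{\max})$ at $D_{\max}$. Then $\mathbb P[Z>D]=g(D)$ for $D<D_{\max}$. Since $L(D_{\max})=0$, we also have $\mathbb E[L(Z)]=\int L\,d\mu_g$.

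**Achievability:** The mechanism of Lemma 2 has $\Delta\le Z$, so it satisfies (2).

**Converse:** Under (2), $\Delta$ is stochastically dominated by $Z$. As $L$ is non-increasing, $\mathbb E[L(\Delta)]\ge\mathbb E[L(Z)]$.

Lemmas 1 and 2 now give, for every $n$,

$$-\beta_n\le L^{(G)}(n,g)-\int L\,d\mu_g\le\mathbb E[\gamma_n(Z)].\tag{8}$$

Both bounds tend to zero. ∎

**Remark 2.** The same proofs apply when the mechanisms, including those defining $L$, may read only the public data. In Section V-A, let $T$ be the type of $(X^n,\hat X^n)$ and let $\rho=\max_xT(x)/P(x)$. Given $T$, the sampled row has law $T(x,\hat x)P(y|x)$, and the law $Q'$ of Lemma 3 retains the Markov chain $Y\to X\to\hat X$. The correction in Section V-B never reads $Y^n$.

### E. Proof of Proposition 1

Every memoryless mechanism has $\operatorname{Var}(\Delta)\le D_{\max}^2/n$.

**Achievability:** If $a=0$, a channel attaining $L(0)$ is feasible. Otherwise, mix a channel attaining $L(a)$ with the map $r$, giving $r$ weight $\eta\in(0,1)$. The leakage is at most $L(a)+\eta H(Y)$, and $\mathbb P[\Delta>D]\to0$ for $D=(1-\eta/2)a$.

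In the cost problem, $f(D)<t$ and $f$ is bounded. In the CDF problem, $g=1$ on $[0,D]$ and $g\ge g(D_{\max})>0$ elsewhere. In either case the mechanism is feasible for large $n$. Now let $\eta\to0$.

**Converse:** Given a limit point, pass to a subsequence attaining it along which the optimal single letter channels converge. Let $m$ be the expected distortion of the limiting channel. For $0\le D<m$ we have $\mathbb P[\Delta>D]\to1$, so feasibility forces $f(D)\le t$ or $g(D)=1$, respectively. Thus $m\le b$. The limit point is the leakage of the limiting channel, which is at least $L(b)$. ∎

## VI. Conclusion

Both tradeoffs of Kalantari, Kosut and Sankar reduce to minimizing $\mathbb E[L(Z)]$ over the distortion laws that the constraint permits. The zero-distortion map $r$ drives both halves of this reduction. In the converse it completes a scaled joint type to a feasible single letter mechanism, and in the achievability proof it completes the release once the budget is spent. For finitely many tail constraints the resulting remainder is $O(1/\sqrt n)$. The argument does not identify the coefficient of this second order term.
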